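# Repeated Contextual Auctions without Lies

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller commits to a randomized algorithm for posting prices over $T$ rounds. The buyer's value is a noiseless linear function of an i.i.d. $d$-dimensional context, and she maximizes $\gamma$-discounted surplus. Known algorithms for this setting limit how often she lies. We ask what it costs to remove her lies altogether.

Suppose $\gamma$ belongs to a known finite set $G$, and the buyer sees contexts $h$ rounds in advance. We give an algorithm against which every surplus-maximizing buyer is truthful with probability one, with regret
$$O\Big(\sum_{\gamma\in G}\frac1{1-\gamma}+h+d\log\log T+d\log^6(2d)\Big).$$
Among exactly truthful algorithms, and in the worst case over the parameter set, this is optimal apart from the last term (or the trivial bound $T$). Thus the horizons of the possible buyers *add*, and exact truthfulness for an interval of discount factors forces linear regret. If only a bound $\gamma\le\bar\gamma$ is known, with $\bar\gamma\ge 1/2$, we show that keeping the probability of any lie below $\delta\le1/T$ costs $\Theta(\min\{T,\log(1/\delta)/(1-\bar\gamma)\})$ regret, up to the same dimension terms.

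## 1 Introduction

An ad exchange sells many impressions to the same advertiser and learns its prices from her responses. She may therefore refuse a profitable impression, or buy an unprofitable one, to obtain better prices later. Amin, Rostamizadeh and Syed [2] call such a response a *lie*. Their LEAP algorithm learns from uniformly random prices and then exploits what it has learned. The central step of their analysis shows that, with high probability, a buyer with discount factor $\gamma$ tells $O(T_\gamma\log T)$ lies while LEAP is learning, where $T_\gamma=1/(1-\gamma)$.

Can this number be zero? A buyer who never gains from lying needs no model of the seller in order to bid, and her responses can be taken at face value. The usual remedy is to delay the seller's reaction. This shrinks the gain from a lie but does not remove it, and any gain tempts a buyer whose value is close enough to the price.

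We cancel the gain instead. Before adopting a newly learned pricing policy, the seller shifts his random prices very slightly *away* from it. Earlier rounds weigh more in the buyer's surplus, so a tiny shift offsets the whole discounted effect of the new policy. The discounted distribution of prices then stays uniform whatever the buyer does, while the undiscounted distribution concentrates just below her values.

Our results are for noiseless linear values and i.i.d. contexts.

- **Lies can be removed** (Theorem 1). If $\gamma$ lies in a known finite set $G$ and the buyer has foresight $h$, the seller can make her exactly truthful with regret $O(\sum_{\gamma\in G}T_\gamma+h+d\log\log T+d\log^6(2d))$.
- **Horizons add** (Theorem 2). Every exactly truthful algorithm has regret $\Omega(\min\{T,\sum_{\gamma\in G}T_\gamma+h\})$. In particular, a buyer who knows all future contexts cannot be made exactly truthful with sublinear regret.
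- **Otherwise, delay is optimal** (Theorem 3). Suppose the seller knows only that $\gamma\le\bar\gamma$, with $\bar\gamma\ge1/2$, and allows lies with probability $\delta\le1/T$. Then the regret $\min\{T,T_{\bar\gamma}\log(1/\delta)\}$ incurred by delaying is unavoidable, up to a constant.

## 2 Related Work

For a fixed value and a truthful buyer, the optimal regret is $\Theta(\log\log T)$ [10]. Liu, Paes Leme and Schneider [11] obtain $O(d\log\log T+d\log d)$ for linear values. Our SEARCH routine adapts their volume potential. Our LOCALIZE routine uses shrinking random thresholds, as in adaptive one-bit sensing [4].

Amin et al. [1] introduced the discounting buyer and proved an $\Omega(T_\gamma)$ lower bound. For a fixed value, posted prices achieve $O(T_\gamma\log T_\gamma\log\log T)$ [5] and $O(\log T+T_\gamma\log T_\gamma)$ [7]. Zuo [15] achieves $O(T_\gamma)$ with menus. He also converts adaptive mechanisms into truthful direct mechanisms, in which the buyer reports her value rather than answering posted prices. Contextual problems with strategic buyers are treated in [2, 6, 14]. The posted-price algorithms in these works all tolerate lies. For one known $\gamma$ and a fixed value, Theorem 1 gives $O(T_\gamma+\log\log T)$ with no lies, though it needs $\gamma$ exactly.

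The closest exact guarantee is due to Huh and Kandasamy [9]. They combine private learning with a mechanism that penalizes every misreport by at least $\beta>0$, and obtain regret $O((\log|\Pi|+\beta^{-1})\sqrt{T_\gamma T})$ against a mechanism class $\Pi$. They allow adversarial types and need only a bound on patience. However, no such $\beta$ exists for a continuum of values.

Making continuation utility independent of the current report is a known device in dynamic mechanism design with a prior [12]. We have no prior, and we fix the discounted price distribution instead. The cost of exact truthfulness has also been studied for bandit mechanisms [3]. Our lower bounds start from Myerson's payment identity [13], as in [1]. The new step is to combine its instances across discount factors.

## 3 Preliminaries

Let $W\subset\mathbb R^d$ be a known convex body, symmetric about the origin, and let $\mathcal X=\{x:|w\cdot x|\le1\text{ for all }w\in W\}$. The unit ball gives the setting of [2]. An *instance* consists of $w^*\in W$ and a distribution $D$ on $\mathcal X$ with $w^*\cdot x\ge0$ almost surely. The seller knows neither. We make no strong convexity assumption.

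In round $t=1,\dots,T$, a context $x_t\sim D$ is drawn independently. The seller sees it and posts $p_t\in[0,1]$. The buyer, whose value is $v_t=w^*\cdot x_t$, answers $a_t\in\{0,1\}$.

The buyer knows the instance, the seller's algorithm and the entire past. If she has *foresight* $h$, she also sees $x_{t+1},\dots,x_{t+h}$ before answering. A *surplus-maximizing* buyer maximizes $\mathbb E\sum_t\gamma^{t-1}a_t(v_t-p_t)$, where $\gamma\in(0,1)$. The *truthful* strategy is $a_t=\mathbf 1\{p_t\le v_t\}$, and any other answer is a *lie*. The seller's regret is
$$R(T)=\mathbb E\sum_{t=1}^T(v_t-a_tp_t).$$

**Definition 1.** An algorithm is *$(G,h)$-truthful* if, on every instance and for every $\gamma\in G$, the truthful strategy is surplus-maximizing for a buyer with foresight $h$. Its regret is measured against that strategy.

For a finite nonempty $G\subset(0,1)$, write
$$H=\sum_{\gamma\in G}T_\gamma,\qquad B=\lceil H\rceil+h.$$

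A *policy* $\sigma$ assigns to each context a price density $\sigma(\cdot\mid x)$ on $[0,1]$. The constant $1$ denotes the uniform policy. The *loss* $\ell(\sigma)$ is the expected one-round regret of $\sigma$ against a truthful buyer. All maps are assumed measurable, and all implicit constants are absolute.

## 4 The OFFSET Algorithm

We first show how to run any batch learner without giving the buyer a reason to lie. We then supply a learner with small regret.

### 4.1 Cancelling the buyer's influence

The following lemma is proved in Appendix A.2.

**Lemma 1.** For $0<\epsilon\le1$ and $m=\lfloor4H(\ln(1/\epsilon)+7)\rfloor$, there are reals $\phi_1,\dots,\phi_m$ such that
$$\sum_{s=1}^m|\phi_s|\le\epsilon\qquad\text{and}\qquad1+\sum_{s=1}^m\phi_s\gamma^{-s}=0\quad\text{for all }\gamma\in G.$$

For a single $\gamma$, one can take $\phi_m=-\gamma^m$ and all other coefficients zero. Let $m(\theta)$ be the value of $m$ for $\epsilon=\theta^2/2$. Put $b(\theta)=h+m(\theta)$, which is $O(B\log(1/\theta))$ for $\theta\le1/2$.

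A *batch learner* has a deterministic schedule of sample sizes $n_j\ge0$ and precisions $1/2\ge\theta_1\ge\theta_2\ge\cdots>0$. In batch $j$ it uses earlier batches to choose a policy $\sigma_j\le1/\theta_j$, and then receives $n_j$ trials. Each trial is *marked* with probability $1/2$. A marked trial reveals a fresh context, a price drawn from $\sigma_j$ together with the coins used to draw it, and the answer. An unmarked trial reveals nothing.

Set $\sigma_0=1$, $n_0=0$ and $\theta_0=1/2$. After the last batch, the precision is taken to stay unchanged.

**Algorithm 1 (OFFSET).**

1. Divide time into consecutive intervals $I_0,I_1,\dots$ of lengths $n_j+b(\theta_{j+1})$, truncated at $T$.
2. For $j\ge1$, take $(\phi_{j,s})_s$ from Lemma 1 with $\epsilon=\theta_j^2/2$, and define
$$c_{j,t}=\mathbf 1\{t\in I_j\}+\sum_s\phi_{j,s}\mathbf 1\{t+s\in I_j\},\qquad\bar\sigma_j=(1-\theta_j)\sigma_j+\theta_j.$$
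3. In round $t$, draw the price from
$$\pi_t=1+\sum_{j\ge1}c_{j,t}(\bar\sigma_j-1).\tag{1}$$
4. The first $n_j$ rounds of $I_j$ are the trials of batch $j$. In these rounds, implement $\pi_t$ by a fair coin. Either mark the round and draw from $\sigma_j$, or draw from $2\pi_t-\sigma_j$.

**Lemma 2.** Suppose the intervals cover all $T$ rounds. Then OFFSET is well defined. For every $\gamma\in G$, a strategy with foresight $h$ is surplus-maximizing if and only if it lies with probability zero. Moreover,
$$R(T)\le\sum_{j\ge0}\big(n_j+b(\theta_{j+1})\big)\big(\mathbb E\,\ell(\sigma_j)+\theta_j\big),\tag{2}$$
where the expectations refer to the learner run on truthful answers.

*Proof.* The coefficient $c_{j,t}$ vanishes outside $I_j$ and the last $m(\theta_j)$ rounds of $I_{j-1}$. So whenever $c_{j,t}\ne0$, the policy $\sigma_j$ is determined by rounds up to $t-h-1$. It is therefore available to the seller. It is also independent of $x_t$, whatever strategy with foresight $h$ the buyer uses.

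For $t\in I_j$, only terms $j$ and $j+1$ occur in (1). Since $|\bar\sigma_i-1|\le1/\theta_i$,
$$|\pi_t-\bar\sigma_j|\le\theta_j/2+\theta_{j+1}/2\le\theta_j.$$
Hence $\pi_t\ge(1-\theta_j)\sigma_j\ge\sigma_j/2$. As $\pi_t$ integrates to one, both $\pi_t$ and $2\pi_t-\sigma_j$ are policies. The same inequality bounds the truthful loss in round $t$ by $\mathbb E\,\ell(\sigma_j)+\theta_j$, which gives (2).

Now let $F(\sigma)=\mathbb E_{x\sim D}\int_0^1(w^*\cdot x-p)^+\sigma(p\mid x)\,dp$. By independence, under any strategy,
$$\mathbb E(v_t-p_t)^+=F(1)+\sum_{j\ge1}c_{j,t}\,\mathbb E[F(\bar\sigma_j)-F(1)].$$
For $\gamma\in G$, Lemma 1 gives
$$\sum_t\gamma^{t-1}c_{j,t}=\Big(1+\sum_s\phi_{j,s}\gamma^{-s}\Big)\sum_{t\in I_j}\gamma^{t-1}=0.$$
A lie in round $t$ earns $|v_t-p_t|$ less than $(v_t-p_t)^+$. So the expected surplus of any strategy is exactly
$$F(1)\sum_{t=1}^T\gamma^{t-1}-\mathbb E\sum_{t=1}^T\gamma^{t-1}|v_t-p_t|\,\mathbf 1\{\text{lie in round }t\}.\tag{3}$$
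The first term does not depend on the strategy. Also $p_t\ne v_t$ almost surely, because prices have densities. The claim follows. $\square$

We call the $j$th term of (2) the *cost* of batch $j$.

### 4.2 Learning in batches

By Lemma 2, we may now assume truthful answers. The learner maintains a compact convex set $K\ni w^*$, initially $W$, and cuts it with closed halfspaces at the ends of batches. A cut that would empty $K$ is ignored. This never happens with truthful answers. Define
$$\underline v(x)=\min_{w\in K}w\cdot x,\qquad\omega(x)=\max_{w\in K}w\cdot x-\underline v(x),\qquad\bar\omega=\mathbb E_{x\sim D}\,\omega(x).$$
The widths $\omega(x)$ are at most $2$ and never increase.

For $y\le1$, let $S_\theta(y)$ be the uniform distribution on $[(y-\theta)^+,(y-\theta)^++\theta]$. If $y\le v$, a price drawn from $S_\theta(y)$ loses at most $v-y+\theta$ against value $v$. For $y\ge\theta$ this holds because the price is accepted, and for $y<\theta$ because the loss is at most $v$. The *safe price* is a draw from $S_\theta(\underline v(x))$. It loses at most $\omega(x)+\theta$.

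The first routine makes the mean width small.

**LOCALIZE($L$).** Put $\eta=2^{-L}$, $\zeta_0=1$, and $\zeta_k=2^{-k}/L^2$ for $k\ge1$. Run passes $k=0,1,\dots$ as long as $\zeta_k>\eta$. At the start of a pass, fix $Z=\{x:\omega(x)>\eta\}$.

A pass consists of batches $i=1,\dots,2L$. Each has $n=\lceil C_0dL^4/\zeta_{k+1}\rceil$ trials, where $C_0$ is a large constant. The precision is $\theta=2^{-i}$ in pass $0$ and $\theta=\eta^2$ afterwards. In batch $i$, let $\hat w$ be the centroid of $K$ and $r_i=2^{2-i}$.

- If $x\notin Z$, post the safe price.
- If $x\in Z$, then with probability $1-L^{-2}$ draw from $S_\theta(\hat w\cdot x-r_i)$.
- Otherwise *probe*. Draw $\xi$ uniformly from $[\hat w\cdot x-2r_i,\hat w\cdot x+2r_i]$. Post $\xi$ if $\xi\in[0,1]$, and post a uniform price if not.

A marked probe reveals whether $v\ge\xi$, either from the answer or from $v\in[0,1]$. Cut $K$ with $\{w\cdot x\ge\xi\}$ or $\{w\cdot x\le\xi\}$ accordingly. A probe has density at most $2^{i-4}+1\le1/\theta$, so the policy is admissible.

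**Lemma 3.** Suppose $\eta\le1/(8dB)$ and the next batch has precision $\eta^2$. Then LOCALIZE($L$) has total cost $O(B+dL^6)$ and ends with $\mathbb E\,\bar\omega\le4\eta$.

The second routine probes so rarely that a batch seldom contains two probes. Batching then costs only a constant factor.

**SEARCH($N$).** Run $N$ batches, each with $\theta=N^{-6}$ and $n=b(\theta)$. For $i\ge0$, put $\alpha_i=2^{-2^i}$ and $z_i=\alpha_i^9/d$. A context has *level* $i$ if $32\alpha_i^8<\omega(x)\le32\alpha_i^4$. It is *active* if it has a level $i$ with $z_i\ge\theta$.

For an active $x$ of level $i$, choose $y$ so that $\{w\cdot x\le y+z_i\}$ contains exactly an $\alpha_i$ fraction of the volume of $K+z_iW$. With probability $\alpha_i^2$, *probe* by drawing from $S_\theta(y)$. In all other cases post the safe price.

A probe *fails* if $y\ge\theta$ and it is rejected. Otherwise it *succeeds*. Only the first marked probe of a batch is used. Cut $K$ with $\{w\cdot x\le y\}$ if it fails, and with $\{w\cdot x\ge y-\theta\}$ if it succeeds.

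**Lemma 4.** Let $N\ge\max\{d,B^2,32\}$ and $Q_N=d(\log(2d)+\log\log N)$. Suppose that initially $\mathbb E\,\bar\omega=O(b(N^{-6})^{-4})$, and that the next batch, if any, has precision $N^{-6}$. Then SEARCH($N$) has total cost $O(Q_N)$ and ends with $\mathbb E\,\bar\omega=O(Q_N/N)$.

Lemmas 3 and 4 are proved in Appendices A.3 and A.4.

### 4.3 Regret bound

**Theorem 1.** Let $G\subset(0,1)$ be finite and nonempty, $h\ge0$ and $T\ge16$. There is a $(G,h)$-truthful algorithm, depending only on $W,T,G,h$, with the following properties on every instance. Every surplus-maximizing buyer with $\gamma\in G$ and foresight $h$ lies with probability zero, and
$$R(T)=O\big(H+h+d\log\log T+d\log^6(2d)\big).$$

*Proof.* If $T<\max\{d,B\}$, post uniform prices throughout. Otherwise put $M=2dB\le2T^2$ and
$$N_1=\lceil M\log_2T\rceil^5,\qquad N_2=(MT)^5,\qquad L=\lceil4\log_2(M\log_2N_1)\rceil.$$
Run OFFSET with the learner LOCALIZE($L$), SEARCH($N_1$), SEARCH($N_2$). Between consecutive routines insert an *idle* batch. It has no trials and posts the safe price at the preceding routine's final precision.

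The precisions are nonincreasing. Indeed, $M\le N_1^{1/5}$ and $\log_2N_1\le N_1^{1/2}$ give $\eta^2\ge N_1^{-5.6}/4\ge N_1^{-6}$, and $N_1\le N_2$. The batches cover the horizon because $N_2\ge T$. So Lemma 2 applies, and it remains to add up the costs.

Write $b_i=b(N_i^{-6})$. Then $b_1=O(B\log N_1)$ and $b_2=O(B\log T)$. Batch $0$ costs $O(B)$.

We have $\eta\le(M\log_2N_1)^{-4}$, which is both $O(b_1^{-4})$ and at most $1/(8dB)$. By Lemma 3, LOCALIZE costs $O(B+dL^6)$ and supplies the hypothesis of Lemma 4 for $N_1$. The first idle batch costs at most $b_1(4\eta+2\eta^2)=O(1)$.

SEARCH($N_1$) costs $O(Q_{N_1})$. Since $Q_{N_1}=O(dN_1^{1/5})$, it ends with $\mathbb E\,\bar\omega=O(dN_1^{-4/5})=O(b_2^{-4})$. Hence the second idle batch costs $O(1)$, and SEARCH($N_2$) costs $O(Q_{N_2})=O(d\log(2d)+d\log\log T)$.

Finally, $L=O(\log(2dB)+\log\log\log T)$, and $d\log^6(B/d)=O(B)$ when $B\ge d$. Therefore $dL^6=O(B+d\log^6(2d)+d\log\log T)$. $\square$

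## 5 Lower Bounds

Choose $w_0\in W$ and $x_0\in\mathcal X$ with $w_0\cdot x_0=1$. We use instances $w^*=vw_0$ with $v\in[0,1]$, and contexts $x_t=u_tx_0$. The $u_t\in\{0,1\}$ are i.i.d. with mean $\mu$.

Under the truthful strategy, define
$$q_t(v)=\mathbb E[u_ta_t],\qquad\rho_t(v)=\mathbb E[a_tp_t],\qquad g_t=\int_0^1\Big(vq_t(v)-\rho_t(v)-\int_0^vq_t\Big)dv.$$
Then $|g_t|\le1$. Let $R_t\ge0$ be the truthful regret in round $t$, averaged over uniform $v$. We have $g_t=\int(2v-1)q_t-\int\rho_t$ and $0\le q_t\le\mu$, so
$$R_t=\mu/2-\int_0^1\rho_t\ \ge\ \mu/4+g_t.\tag{4}$$

**Lemma 5.** Fix $\gamma$. If every type $v$ has a surplus-maximizing strategy that lies with probability at most $\delta$, then $|\sum_t\gamma^{t-1}g_t|\le3\delta T_\gamma$.

*Proof.* The surplus of a fixed strategy is affine in $v$. So the optimal surplus $U(v)$ is convex and Lipschitz, and $U(0)=0$. The discounted allocation $A(v)$ of any optimal strategy is a subgradient of $U$ at $v$. Hence $U(v)=\int_0^vA$.

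Couple the given strategy with the truthful one until its first lie. This gives
$$\Big|A(v)-\sum_t\gamma^{t-1}q_t(v)\Big|\le\delta T_\gamma,\qquad\Big|U(v)-\sum_t\gamma^{t-1}\big(vq_t(v)-\rho_t(v)\big)\Big|\le2\delta T_\gamma.$$
Substitute these into $U(v)=\int_0^vA$ and integrate over $v$. $\square$

These constraints are linear, so we may combine them with coefficients of either sign. The next lemma finds a combination that imitates a much more patient buyer.

**Lemma 6.** Let $\lambda_\gamma=\prod_{\gamma'\in G\setminus\{\gamma\}}\frac{1-\gamma'}{\gamma-\gamma'}$ and $\beta_t=\sum_{\gamma\in G}\lambda_\gamma\gamma^{t-1}$. Then $0\le\beta_t\le1$ for all $t\ge1$, and $\sum_{t=1}^T\beta_t\ge\frac12\min\{T,H\}$.

*Proof.* Let $Y$ be a sum of independent geometric variables on $\{1,2,\dots\}$, one with mean $T_\gamma$ for each $\gamma\in G$. Then
$$\sum_{t\ge1}\Pr[Y\ge t]\,z^{t-1}=\frac1{1-z}\Big(1-\prod_{\gamma\in G}\frac{(1-\gamma)z}{1-\gamma z}\Big).$$
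This rational function vanishes at infinity. Its only poles are simple ones at the points $1/\gamma$, and its partial fraction expansion is $\sum_\gamma\lambda_\gamma/(1-\gamma z)$. Thus $\beta_t=\Pr[Y\ge t]$.

We have $\mathbb EY=H$ and $\mathbb EY^2\le2H^2$. The inequality $\min\{Y,H\}\ge Y-Y^2/(4H)$ then gives $\mathbb E\min\{Y,H\}\ge H/2$. So
$$\sum_{t\le T}\beta_t=\mathbb E\min\{Y,T\}\ge\min\{1,T/H\}\cdot H/2.\qquad\square$$

**Theorem 2.** For every $W$, every $(G,h)$-truthful algorithm has regret at least $\min\{T,H+h\}/264$ on some instance. If $G$ is infinite, it has regret at least $T/8$ on some instance. If $W=[-1,1]^d$ and $T/d$ exceeds an absolute constant, its worst-case regret is also $\Omega(d\log\log(T/d))$.

*Proof.* **Discount factors.** Take $\mu=1$. Lemma 5 with $\delta=0$ gives $\sum_t\beta_tg_t=0$. By (4) and Lemma 6,
$$\sum_tR_t\ge\sum_t\beta_tR_t\ge\tfrac14\sum_t\beta_t\ge\tfrac18\min\{T,H\}.\tag{5}$$
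For infinite $G$, apply this to a subset with $T$ elements.

**Foresight.** Take $\mu=1/2$, fix $\gamma\in G$, and let $n=\min\{h+1,T\}$. The buyer knows $u=(u_1,\dots,u_n)$ before her first answer. Truthfulness is therefore optimal conditionally on each value of $u$. Define $g_t(u)$ using conditional expectations. The proof of Lemma 5 gives $\sum_t\gamma^{t-1}g_t(u)=0$.

For $t\le n$, the number $g_t(u)$ depends only on $u_1,\dots,u_t$, and it is zero if $u_t=0$. Given $k\le n$, replace $u_{k+1},\dots,u_n$ by zeros. We obtain
$$\Big|\sum_{t\le k}\gamma^{t-1}g_t(u)\Big|\le\sum_{t>n}\gamma^{t-1}\le\gamma^nT_\gamma.$$
Averaging over $u$ gives the same bound for the partial sums $\sum_{t\le k}\gamma^{t-1}g_t$. Summation by parts yields $|\sum_{t\le n}g_t|\le2\gamma^{1-n}\cdot\gamma^nT_\gamma\le2H$. By (4), the average regret is at least $n/8-2H$.

Note that $\min\{T,H+h\}\le H+n$. If $n\ge32H$, the regret is at least $n/16\ge(H+n)/17$. Otherwise $\min\{T,H+h\}\le33\min\{T,H\}$, and (5) applies.

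**Dimension.** Let $D$ be uniform on the coordinate vectors and $w^*$ uniform on $[0,1]^d$. Given the contexts, the coordinates form $d$ fixed-value problems with independent uniform values. Each has at least $T/(2d)$ rounds with probability at least $1/2$. Apply Lemma 9 of Appendix A.1 to each one. $\square$

In particular, suppose an algorithm has worst-case regret $R<T/8$ against truthful buyers. By (5), the discount factors for which it is truthful satisfy $\sum_\gamma T_\gamma\le8R$.

## 6 Extensions

### 6.1 Knowing only a bound on the discount factor

Theorem 2 rules out exact truthfulness with sublinear regret for all $\gamma\le\bar\gamma$ at once. The next theorem, proved in Appendix A.5, gives the price of coming close. Its upper bound uses the standard delay argument [7].

**Theorem 3.** Let $\bar\gamma\in[1/2,1)$ and $0<\delta\le1/T$, and let $T$ exceed an absolute constant.

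(a) There is an algorithm against which every surplus-maximizing buyer with $\gamma\le\bar\gamma$, and any foresight, lies with probability at most $\delta$. Its regret is $O(T_{\bar\gamma}\log(1/\delta)+d\log\log T+d\log^6(2d))$.

(b) Suppose that, against some algorithm, every instance and every $\gamma\in(0,\bar\gamma]$ admit a surplus-maximizing strategy without foresight that lies with probability at most $\delta$. Then on some instance the regret against these strategies is $\Omega(\min\{T,T_{\bar\gamma}\log(1/\delta)\})$.

### 6.2 Multiple buyers

The cancellation uses neither linear values nor the presence of only one buyer. Suppose $p_t$ is the reserve price in a second-price auction, and the learner observes the bids in marked trials.

**Proposition 1.** Suppose the tuples consisting of a context and all buyers' values are i.i.d. across rounds, with values in $[0,1]$ and any joint distribution. Suppose each buyer has a discount factor in $G$ and sees these tuples at most $h$ rounds in advance. Then, for any batch learner, truthful bidding is a Nash equilibrium under OFFSET.

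*Proof.* Let all buyers but $i$ bid truthfully. Buyer $i$'s surplus in round $t$ is at most $(v_{i,t}-\max\{p_t,\max_{k\ne i}v_{k,t}\})^+$, with equality if she bids her value. Use this function in place of $(v_t-p_t)^+$ in the proof of Lemma 2. Its expected discounted sum does not depend on her strategy. $\square$

## 7 Conclusion

With i.i.d. contexts and noiseless linear values, a seller can learn from a strategic buyer without ever rewarding a lie. The extra regret is of the order of her foresight plus the sum of the horizons of all discount factors she might have. We have not determined whether the additive $d\log^6(2d)$ term can be removed, and we make no claim about the running time of our learner. The trade-off in Theorem 3 also remains open for $\delta>1/T$.

## A Appendix

### A.1 Standard results

**Lemma 7.** Let $K\subset\mathbb R^d$ be compact and convex, and suppose $w\cdot x$ ranges over an interval of length $\omega>0$ on $K$. If $w$ is uniform on $K$, relative to its affine hull, then $w\cdot x$ has density at most $d/\omega$.

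*Proof.* Join a section $\{w\in K:w\cdot x=s\}$ to a minimizer and a maximizer of $w\cdot x$. If the density at $s$ is $f(s)$, these cones contain a fraction $f(s)\omega/\dim K$ of $K$. This fraction is at most one. $\square$

**Lemma 8** ($\epsilon$-nets [8]). Consider a family of events with VC dimension at most $V\ge1$, and let $\epsilon,\delta\in(0,1)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, an i.i.d. sample of size at least $C\epsilon^{-1}(V\log(2/\epsilon)+\log(2/\delta))$ meets every event in the family that has probability at least $\epsilon$.

**Lemma 9** ([10]). Any randomized algorithm that posts $n$ prices to a truthful buyer, whose fixed value is uniform on $[0,1]$, has expected regret $\Omega(\log\log n)$.

### A.2 Proof of Lemma 1

Write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative.

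Partition $G$ into groups $G_g=\{\gamma:2^{g-1}<T_\gamma\le2^g\}$ for $g\ge1$. Let $g^*$ be the largest index of a nonempty group. For a nonempty group of size $k=k_g$, put
$$u_g=\lceil\ln(32/\epsilon)+(g^*-g)/k\rceil,\qquad s_g=2^gu_g,\qquad a=e^{-u_g}.$$
The numbers $\gamma^{s_g}$, for $\gamma\in G_g$, are distinct points $y_1,\dots,y_k$ of $(0,a]$.

Let $J_g$ be the polynomial of degree less than $k$ that interpolates $y^{2k}$ at these points. In Newton's form, $J_g=\sum_{j<k}\Delta_j\prod_{i\le j}(y-y_i)$. The mean value theorem for divided differences gives $|\Delta_j|\le\binom{2k}ja^{2k-j}\le\binom{2k}ja^k$. Each product has norm at most $2^k$. Hence
$$\|J_g\|_1\le(8a)^k\le\tfrac\epsilon4e^{-(g^*-g)}.$$

The polynomial
$$\Phi(z)=\prod_{g:\,G_g\ne\emptyset}\big(z^{2k_gs_g}-J_g(z^{s_g})\big)$$
is monic and vanishes on $G$. Since $\sum_g\|J_g\|_1\le\epsilon/2$, its nonleading coefficients have total absolute value at most $e^{\epsilon/2}-1\le\epsilon$.

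Using $\sum_g2^gk_g\le2H$ and $2^{g^*}\le2H$,
$$\deg\Phi\le\sum_g2^{g+1}\Big(k_g\big(\ln(32/\epsilon)+1\big)+g^*-g\Big)\le4H\big(\ln(32/\epsilon)+1\big)+8H\le4H\big(\ln(1/\epsilon)+7\big).$$
Define the $\phi_s$ by $z^{-\deg\Phi}\Phi(z)=1+\sum_s\phi_sz^{-s}$, padding with zeros. $\square$

### A.3 Proof of Lemma 3

The hypothesis gives $L\ge4$ and $\eta\le L^{-2}$. There are at most $L$ passes, and $\zeta_{k+1}\ge\eta/2$ in each of them. Write $e_w(x)=|(w-w^*)\cdot x|$.

**One batch.** Fix pass $k$ and put $\kappa=\zeta_{k+1}/(4L)$. Let $E_w$ be the event that a trial is a marked probe with $\xi$ strictly between $w\cdot x$ and $w^*\cdot x$. If $E_w$ occurs, then $w$ is cut off.

Each $E_w$ is a fixed Boolean combination of halfspaces in $(x,\xi)$, so the family has VC dimension $O(d)$. Apply Lemma 8, conditionally on earlier batches, with $\epsilon=\kappa/(16L^2)$. As $\log(1/\epsilon)=O(L)$, the sample size suffices for large $C_0$. With probability at least $1-\eta^3$, every surviving $w$ has $\Pr[E_w]<\kappa/(16L^2)$. Call the run *good* if this holds in all batches.

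Suppose $x\in Z$, $e_{\hat w}(x)\le r_i$ and $e_w(x)>r_i/2$. Then the probe window, which has length $4r_i$, contains an interval of length $r_i/2$ between $w^*\cdot x$ and $w\cdot x$. Therefore
$$\Pr[E_w]\ge\frac1{16L^2}\,D\big(x\in Z,\ e_{\hat w}(x)\le r_i,\ e_w(x)>r_{i+1}\big).$$
On a good run, induction now shows that at the start of batch $i$,
$$D\big(x\in Z,\ e_w(x)>r_i\big)\le(i-1)\kappa\qquad\text{for all }w\in K.\tag{6}$$
The base case holds because $r_1=2$. The inductive step applies (6) to $\hat w$.

**One pass.** At the end of the pass, every $w\in K$ satisfies $D(x\in Z,\ e_w(x)>2\eta^2)\le\zeta_{k+1}/2$. Draw $w$ uniformly from $K$. If $\omega(x)>\eta$, then $x\in Z$, and Lemma 7 gives
$$\Pr_w[e_w(x)\le2\eta^2]\le4d\eta\le1/2.$$
Fubini's theorem yields $D(\omega(x)>\eta)\le\zeta_{k+1}$. So on a good run $D(Z)\le\zeta_k$ in pass $k$, and at the end $\bar\omega\le3\eta$. A run is bad with probability at most $2L^2\eta^3$. Hence $\mathbb E\,\bar\omega\le3\eta+4L^2\eta^3\le4\eta$.

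**Cost.** Consider batch $i$ of pass $0$ on a good run. Probes contribute at most $L^{-2}$ to the loss. By (6), so do contexts in $Z$ with $e_{\hat w}(x)>r_i$. All other prices lose at most $\max\{\eta,2r_i\}+\theta$. Thus $\ell+\theta=O(2^{-i}+L^{-2})$. The corresponding interval has length $O(dL^6+Bi)$. Summing over $i\le2L$ gives $O(dL^6+B)$.

In a pass $k\ge1$, we have $\ell+\theta\le\zeta_k+\eta+2\eta^2\le3\zeta_k$. Each interval has length $O(dL^4/\zeta_k+BL)$. The pass therefore costs $O(dL^5+2^{-k}B)$, and these costs sum to $O(dL^6+B)$.

The total length of the routine is $O(dL^6/\eta+BL^3)$. Bad runs thus contribute $O(L^8\eta^2d+L^5\eta^3B)=O(1)$. $\square$

### A.4 Proof of Lemma 4

Write $b=b(\theta)=O(B\log N)$, so that each interval has length $2b$. An inactive context has $\omega(x)\le32(d\theta)^{4/9}\le32N^{-2}$. For an active context of level $i$, the definition of $y$ gives $\underline v(x)-2z_i\le y\le1$. A failed probe implies $v\le y$, and a successful one implies $v\ge y-\theta$. So the cuts retain $w^*$.

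**Counting cuts.** The volume of $K+z_iW$ never increases, and it lies between $z_i^d\operatorname{vol}W$ and $2^d\operatorname{vol}W$.

After a failure at level $i$, the new set $K+z_iW$ lies in $\{w\cdot x\le y+z_i\}$. Its volume is therefore at most $\alpha_i$ times the old volume.

After a success, it lies in $\{w\cdot x\ge y-2z_i\}$, because $\theta\le z_i$. By Lemma 7, the fraction of volume removed is at least
$$\alpha_i-\frac{3z_id}{32\alpha_i^8}\ge\frac{\alpha_i}2.$$

Among the probes that are used, level $i$ thus has at most $d\ln(2/z_i)/\ln(1/\alpha_i)$ failures and at most $2d\ln(2/z_i)/\alpha_i$ successes.

Give a level-$i$ probe the *charge* $\chi=\alpha_i^2+\mathbf 1\{\text{it fails}\}$. We have $\ln(2/z_i)=\ln(2d)+9\cdot2^i\ln2$, and there are $O(\log\log N)$ active levels. So on every run, the total charge of the used probes is
$$O\Big(\sum_{i\text{ active}}d\,(2^{-i}+\alpha_i)\big(\log(2d)+2^i\big)\Big)=O(Q_N).\tag{7}$$

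**Charging the loss.** Condition on the start of a batch. Let $\nu$ be the probability that a trial is a marked probe. Let $\bar\chi$ be the mean charge of such a probe, with $\bar\chi=0$ if $\nu=0$.

At an active context of level $i$, the width is at most $32\alpha_i^4$. A safe price or a successful probe loses at most $\omega(x)+2z_i+\theta\le35\alpha_i^4$. A failed probe loses at most $1$. Such a context yields a marked probe with probability $\alpha_i^2/2$. Consequently
$$\ell+\theta+\bar\omega=O(\nu\bar\chi+N^{-2}).$$

The expected charge of the probe used in this batch is
$$\big(1-(1-\nu)^b\big)\bar\chi\ \ge\ \frac{b\nu\bar\chi}{1+b\nu}.$$
At level $i$ we have $\alpha_i^2\le\omega(x)^{1/4}$. By Jensen's inequality and the monotonicity of widths, $\nu\le\bar\omega_0^{1/4}$, where $\bar\omega_0$ is the mean width when SEARCH begins. Sum over batches conditionally on the initial set, use (7), and apply Jensen's inequality again:
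$$\sum_{\text{batches}}2b\,\mathbb E[\ell+\theta+\bar\omega]=O\Big(\big(1+b(\mathbb E\,\bar\omega_0)^{1/4}\big)Q_N+b/N\Big)=O(Q_N).$$
The last step uses the hypothesis on $\bar\omega_0$ and $N\ge B^2$. This bounds the cost. The final mean width is at most that of each of the $N$ batches, so its expectation is $O(Q_N/N)$. $\square$

### A.5 Proof of Theorem 3

Suppose a strategy lies with probability at most $\delta$. Coupling it with the truthful strategy shows that their regrets differ by at most $\delta T\le1$. So it suffices to bound the truthful regret, once the lie probability is controlled.

**(a)** Run the algorithm of Theorem 1 with $G=\{\bar\gamma\}$ and $h=\lceil104\,T_{\bar\gamma}\ln(1/\delta)\rceil$. Its truthful regret is as claimed. If it posts only uniform prices, no surplus-maximizing buyer lies, almost surely. Otherwise $T_{\bar\gamma}\le T$, and all price densities are at most $2N_2^6\le T^{100}$.

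Answers from round $t$ onward affect no price before round $t+h+1$. So a buyer who is about to lie in round $t$ can switch to the truthful strategy and gain at least
$$\gamma^{t-1}\big(|v_t-p_t|-\gamma^{h+1}T_\gamma\big).$$
Almost surely, then, a surplus-maximizing buyer lies only when $|v_t-p_t|\le\delta^{104}T$. The probability that this happens in any round is at most $2T^{102}\delta^{104}\le\delta$.

**(b)** By decreasing $\bar\gamma$ if necessary, assume that $\tau=T_{\bar\gamma}$ lies in $[2,T]$. Put $k=\lfloor\frac15\ln(1/\delta)\rfloor$ and
$$G=\{\gamma_0,\dots,\gamma_{k-1}\},\qquad1-\gamma_i=(1+i/k)/\tau.$$
Then $G\subset(0,\bar\gamma]$ and $H\ge k\tau/2$. The coefficients in Lemma 6 satisfy
$$\sum_i|\lambda_{\gamma_i}|\le\sum_{i=0}^{k-1}\frac{(2k)^{k-1}}{i!\,(k-1-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le11^k\le\delta^{-1/2}.$$
Take $\mu=1$ in Section 5. Lemma 5 gives $|\sum_t\beta_tg_t|\le3\tau\sqrt\delta$. By (4) and Lemma 6,
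$$\sum_tR_t\ge\sum_t\beta_tR_t\ge\tfrac18\min\{T,k\tau/2\}-3\tau\sqrt\delta.$$
Since $\tau\le T$, $\delta\le1/T$ and $T$ is large, the right side is $\Omega(\min\{T,\tau\log(1/\delta)\})$. This remains true after subtracting $1$. Some type $v$ has at least the average regret, which completes the proof. $\square$
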